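# On the Rényi Differential Privacy of the Shuffle Model with Linkable Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Rényi differential privacy (RDP) bounds for the shuffle model are used mainly to compose many rounds. Composition presumes that the server is never told that two messages have the same sender. We ask what remains when it sometimes is. Each of $n$ clients sends a locally private message in each of $T$ rounds, and each pair of consecutive messages from a client is linked independently with probability $\theta$.

We show that privacy is governed by the order $\alpha$ at which the *local* RDP curve equals $\log(1/\theta)/(\alpha-1)$. At orders below $\alpha$, the RDP over worst-case datasets is of order $T/n$, $T\log n/n$ or $T/n^{\alpha-1}$, according as $\alpha>2$, $\alpha=2$ or $\alpha<2$. The upper bounds hold for every $T$, and are tight once $T$ exceeds a multiple of $\log n$. At orders above $\alpha$, the loss per round tends to an explicit positive constant. We also determine, up to constant factors, the number of rounds for which $(\epsilon,\delta)$-DP holds. The results cover every fixed pure-LDP randomizer on a finite domain, as well as adaptively chosen randomizers.

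## 1 Introduction

In the shuffle model [EFM+19, CSU+19], each client applies an $\epsilon_0$-locally differentially private (LDP) randomizer to its data, and the server receives the messages without their senders. Girgis, Data, Diggavi, Suresh and Kairouz [GDD+21] bounded the RDP of one such round, with a view to applications that run for $10^4$ or $10^5$ rounds. For fixed $\epsilon_0$ and a fixed order, one round costs $O(1/n)$, so $T$ rounds cost $O(T/n)$.

This calculation requires a fresh and perfect shuffle in every round. In practice, a reused connection, a timing pattern or a pseudonym that has not yet been changed can tie a message to the previous one from the same anonymous sender. A single link reveals little. A long chain of links is a large sample from one client's distribution, and it can stand out among the chains of all the others. This suggests the following question.

> *How much linkage between rounds can the shuffle model tolerate, and what replaces the rate $T/n$ when there is more?*

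We answer it when each link is exposed independently with probability $\theta$. For adaptively chosen $\epsilon_0$-LDP randomizers, the rate $T/n$ survives at low orders if and only if

$$\theta<\frac{1}{2\cosh\epsilon_0-1}.$$

For $\epsilon_0=0.5$, this allows 79% of all links to be exposed. Beyond the threshold, amplification persists with a smaller power of $n$, which we identify. At high orders, on the other hand, every $\theta>0$ leaves a loss per round that does not vanish as $n\to\infty$.

The main difficulty is the upper bound. There is typically no round at which all links are broken, so the protocol does not split into pieces to which composition applies. Moreover, the other clients hold arbitrary data. The proof has two parts.

- Call a maximal chain of linked messages a *session*. We let the target client repeatedly trade its longest session for several shorter ones held by a random client. After these trades we can reveal who holds each session. A session held by another client then has conditional probability only $O(1/n)$ of having been written by someone else. This bounds the likelihood ratio, in the convex order, by a product of $nT$ subsampled factors and some harmless terms (Theorem 5).
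- The likelihood ratio of one session is a multiplicative random walk stopped at a geometric time. It has a power-law tail of index $\alpha$, which controls the moments of the product (Theorem 6) and also gives matching attacks.

### Related Work

**Shuffled privacy model.** The one-round RDP bound of [GDD+21] was improved to the optimal order in $\epsilon_0$ by Feldman, McMillan and Talwar [FMT23]. Recent work gives mechanism-specific asymptotics for one shuffle [TL26, Shv26]. The direct way to apply these results here is to treat a client's whole history as one $T\epsilon_0$-LDP message. That gives amplification for $O(\log n)$ rounds, whereas we obtain it for polynomially many. For sessions of length one we use the mixture ("clone") decomposition of [FMT21, GDD+21]. Bounding a posterior probability and then comparing with subsampling is an idea from [EFM+19], also used in [FS25].

**Imperfect anonymity.** The attack model of [EFM+20] explicitly sets aside linkage through traffic analysis or accidental identifiers. Cross-round linkability is evaluated empirically in [RKS26]. Zhou and Shi [ZS22] weaken the shuffler within one round. Takbiri et al. [THGP19] study time series anonymized by a single permutation, under a statistical model for the data. We know of no earlier amplification theorem for partially linked rounds.

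**Detection of hidden paths.** When all other clients hold the same value, the server's task resembles detecting a random walk in noise, for which Agaskar and Lu [AL15] study error exponents. The power-law tail that we use is the classical Cramér–Lundberg estimate [Fel71, Ch. XII].

### Paper Organization

Section 2 gives definitions and the model. Section 3 states the results and the two ingredients of the upper bound, and Section 4 evaluates the critical order. Sections 5 and 6 prove the two ingredients. Sections 7 and 8 prove the upper and lower bounds, and Section 9 concludes. The appendix proves the result on approximate DP.

## 2 Preliminaries and Problem Formulation

### 2.1 Privacy Definitions

A randomizer $\mathcal R$ with countable range is $\epsilon_0$-LDP if $\mathcal R(d)(y)\le e^{\epsilon_0}\mathcal R(d')(y)$ for all inputs $d,d'$ and outputs $y$. Two datasets are neighbors if they differ in one entry. A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\mathcal M(\mathcal D)(E)\le e^\epsilon\mathcal M(\mathcal D')(E)+\delta$ for all neighbors and all events $E$. Its RDP of order $\lambda>1$ [Mir17] is the supremum over neighbors of $D_\lambda(\mathcal M(\mathcal D)\|\mathcal M(\mathcal D'))$, where

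$$D_\lambda(P\|Q)=\frac1{\lambda-1}\log\sum_yP(y)^\lambda Q(y)^{1-\lambda}.$$

This divergence satisfies data processing and is non-decreasing in $\lambda>0$ [vEH14].

### 2.2 Convex Order

For positive random variables, write $X\preceq Y$ if $\mathbb Ef(X)\le\mathbb Ef(Y)$ for every convex $f$ on $(0,\infty)$. We use the following standard facts; see [SS07].

- **(C1)** We have $\mathbb EY\preceq Y$. If several variables are each $\preceq Y$, then so is any convex combination of them, whatever their dependence.
- **(C2)** If $X_j\preceq Y_j$ conditionally on $X_1,\dots,X_{j-1}$, and the $Y_j$ are independent, then $\prod_jX_j\preceq\prod_jY_j$. To see this, replace the factors from last to first.
- **(C3)** Let $r^*$ be the mean-one variable supported on $\{e^{-\epsilon_0},e^{\epsilon_0}\}$. Every mean-one variable with values in $[e^{-\epsilon_0},e^{\epsilon_0}]$ is $\preceq r^*$. This is the extremality of binary randomized response [KOV15].
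- **(C4)** An average of i.i.d. variables increases in $\preceq$ with their common law, and decreases with their number.

### 2.3 Problem Formulation

Fix $\epsilon_0>0$ and $\theta\in(0,1)$, and put $\rho=1-\theta$. Client $i\in[n]$ holds $d_i\in\mathcal X$. In round $t\in[T]$ it sends a fresh sample from $\mathcal R_t(d_i)$.

For each client and each pair of consecutive rounds, independently of everything else, the two messages are *linked* with probability $\theta$. Otherwise there is a *cut* between them. We also place cuts before round 1 and after round $T$. A *session* is the interval of rounds between two consecutive cuts of a client, together with that client's messages in those rounds.

The server's view $\mathcal M(\mathcal D)$ is the multiset of all sessions. The excluded case $\theta=0$ is the usual composition of $T$ shuffles.

Let $\ell$ be geometric, with $\Pr[\ell=k]=\rho\theta^{k-1}$ for $k\ge1$. We generate the sessions of client $i$ by laying independent copies $\ell_{i1},\dots,\ell_{iT}$ of $\ell$ end to end and truncating at round $T$.

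We treat two settings together. Each comes with a finite set $\mathcal L$ of likelihood-ratio laws.

- **Fixed randomizer.** The domain $\mathcal X$ is finite, and every $\mathcal R_t$ is the same $\epsilon_0$-LDP randomizer $\mathcal R$, whose output law is not the same for all inputs. The set $\mathcal L$ consists of the laws of $\mathcal R(a)(Y)/\mathcal R(b)(Y)$ with $Y\sim\mathcal R(b)$, for $a,b\in\mathcal X$.
- **Adaptive randomizers.** The domain is arbitrary, with at least two elements. The server chooses any $\epsilon_0$-LDP randomizer $\mathcal R_t$ as a function of its view of the earlier rounds. Guarantees must hold for all such strategies. Here $\mathcal L$ contains only the law of $r^*$.

Write $\epsilon_{n,T}(\lambda)$ for the RDP of $\mathcal M$, with a supremum over strategies in the adaptive setting. For $\beta>1$, define

$$m(\beta)=\max_{r\in\mathcal L}\mathbb Er^\beta,\qquad \epsilon_{\rm loc}(\beta)=\frac{\log m(\beta)}{\beta-1}.$$

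Thus $\epsilon_{\rm loc}$ is the RDP curve of one unshuffled message. The function $m$ increases continuously and strictly from $1$ to $\infty$.

**Definition 1 (Critical Order).** The critical order is the unique $\alpha>1$ with $\theta\,m(\alpha)=1$. For real $n\geq2$, put

$$\psi(n)=\begin{cases}1/n,&\alpha>2,\\ (\log n)/n,&\alpha=2,\\ n^{1-\alpha},&\alpha<2.\end{cases}$$

Throughout, $c$ and $C$ are positive constants that may change from line to line. They may depend on $\theta$, on $\epsilon_0$, on the fixed randomizer if there is one, and on any order or target $\epsilon$ declared to be fixed. They never depend on $n$, $T$, $\delta$, the datasets or the strategy.

## 3 Main Results

All the theorems hold in both settings.

### 3.1 Upper Bound

**Theorem 1 (Upper Bound).** Fix $1<\lambda<\alpha$. For all $n\ge2$ and $T\ge1$,
$$\epsilon_{n,T}(\lambda)\le C\,T\psi(n).$$

We sketch the proof in Section 3.4 and complete it in Section 7.

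**Remark 1 (Conditioning on the Cuts Is Too Costly).** One might reveal every client's cuts and apply a one-round bound to each group of sessions with the same interval. This cannot give the rate $T/n$.

Take $T=1+\lceil\log n/\log(1/\theta)\rceil$. With probability at least $c/n$, the target is the only client whose messages are all linked, and its messages are then exposed. With the cuts revealed, some pair of neighbors therefore has $e^{(\lambda-1)D_\lambda}\ge1+c\,(m(\lambda)^T-1)/n$. This divergence is polynomially larger than $T/n$.

### 3.2 Lower Bounds

**Theorem 2 (Lower Bound).** For $n\geq 2$ and $T\ge C\log n$, there are neighbors with $D_{1/2}(\mathcal M(\mathcal D)\|\mathcal M(\mathcal D'))\ge c\,T\psi(n)$. Consequently, for every $\lambda>1$,
$$\epsilon_{n,T}(\lambda)\ge c\,T\psi(n).$$

Since the bound holds at order $1/2$, the server can distinguish these two datasets with error probability at most $e^{-cT\psi(n)}$.

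**Theorem 3 (Loss per Round at All Orders).** Fix $\lambda>1$. If $n\to\infty$ and $T/\log n\to\infty$, then
$$\frac{\epsilon_{n,T}(\lambda)}{T}\longrightarrow\left(\epsilon_{\rm loc}(\lambda)-\frac{\log(1/\theta)}{\lambda-1}\right)_+ .$$
The limit is positive exactly when $\lambda>\alpha$.

Theorem 2 is proved in Section 8. The two halves of Theorem 3 are proved in Sections 7 and 8.

### 3.3 Approximate DP

Theorem 1 is limited to orders below $\alpha$, so the usual conversion to approximate DP is weak for small $\delta$. A direct argument gives the correct answer. Let $T^*$ be the largest number of rounds for which $\mathcal M$ is $(\epsilon,\delta)$-DP.

**Theorem 4 (Number of Rounds).** Fix $\epsilon>0$. There is $\delta_0>0$ such that, for all large $n$ and all $\delta$ with $n^{1-\alpha}\log n\le\delta\le\delta_0$,
$$T^*=\Theta\left(\min\left\{\frac1{\psi(n)\log(1/\delta)},\ \delta\,n^{\alpha-1}\right\}\right).$$

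The first term comes from the accumulation of many small losses. The second comes from a single session that exposes the target.

### 3.4 Proof Sketch of Theorem 1

We first reduce an arbitrary pair of neighbors to an explicit product, and then bound the moments of that product.

For a law in $\mathcal L$, let $\Pi_k=r_1\cdots r_k$ be a product of independent samples from it. Define the law of $R_k$ by

$$\mathbb E(R_k-x)_+=\max_{\mathcal L}\mathbb E(\Pi_k-x)_+\qquad(x\in\mathbb R).$$

This is the construction of a tightly dominating pair in [ZDW22]. The right side is convex, equals $1-x$ for $x\le e^{-k\epsilon_0}$, and vanishes for $x\ge e^{k\epsilon_0}$. Hence $R_k$ exists, has mean one, and lies in $[e^{-k\epsilon_0},e^{k\epsilon_0}]$. Also $\Pi_k\preceq R_k\preceq R_{k+1}$. Integrating against $\beta(\beta-1)x^{\beta-2}$ over $x>0$ gives

$$\mathbb ER_k^\beta\le|\mathcal L|\,m(\beta)^k\qquad(\beta>1).\tag{1}$$

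Put $\kappa=\rho^3e^{-\epsilon_0}$ and $N=\lfloor\kappa(n-1)/4\rfloor$, and choose an integer $1\le K\le N$. Given the lengths $\ell_{ij}$, independently draw

$$V_{ij}\sim1+\frac{R_{\min(\ell_{ij},K)}-1}{N}\qquad(i\in[n],\ j\in[T]).$$

The $V_{ij}$ are i.i.d., and we write $V$ for a generic one. Let $\bar r_1,\dots,\bar r_T$ be further independent variables, each an average of $N$ independent copies of $R_1$. Define

$$Z=\prod_{i,j}V_{ij}\prod_t\bar r_t .$$

Let $k_j\le\ell_{nj}$ be the length of the $j$th session of client $n$, or $0$ if there is none, so that $\sum_jk_j=T$. Obtain $Z^+$ from $Z$ by replacing $V_{nj}$ with a fresh copy of $R_{k_j}$ whenever $k_j>K$.

**Theorem 5 (Reduction to a Product).** For any neighbors $\mathcal D,\mathcal D'$ and any strategy, there are a distribution $Q$ and densities $W,W'$ with respect to $Q$ with the following properties. One and the same map sends $WQ$ to $\mathcal M(\mathcal D)$ and $W'Q$ to $\mathcal M(\mathcal D')$. Under $Q$,
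$$W\preceq XZ^+,\qquad W'\preceq XZ .$$
Here $X$ is jointly distributed with $(Z,Z^+)$, and $|\log X|\le\epsilon_0KU$ for an integer random variable $U\ge0$. With $p=K^2e^{-\kappa(n-1)/8}$,
$$\Pr[U>0]\le Tp,\qquad \mathbb Ew^U\le(1+w^2p)^T\quad(w\ge1).$$

**Theorem 6 (Moments of the Product).** Fix a real $\beta<\alpha$, possibly negative. For large $n$, uniformly in $K$,
$$\mathbb EV^\beta\le1+C\psi(n)/n,\qquad \mathbb EZ^\beta\le e^{CT\psi(n)}.$$

With $K=\lfloor\sqrt n\rfloor$, the factor $X$ and the difference between $Z$ and $Z^+$ are negligible at orders below $\alpha$. Hölder's inequality then gives Theorem 1.

## 4 Numerical Results

In the adaptive setting, $m(\beta)=\cosh((\beta-\frac12)\epsilon_0)/\cosh(\epsilon_0/2)$. Therefore

$$\alpha=\frac12+\frac1{\epsilon_0}\operatorname{arccosh}\frac{\cosh(\epsilon_0/2)}{\theta},\qquad \alpha>2\iff\theta<\theta_c:=\frac1{2\cosh\epsilon_0-1}.$$

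The table gives $\theta_c$, and $\alpha$ for four values of $\theta$, at local budgets used in [GDD+21].

| $\epsilon_0$ | $\theta_c$ | $\theta=0.01$ | $\theta=0.1$ | $\theta=0.5$ | $\theta=0.9$ |
|---|---|---|---|---|---|
| 0.1 | 0.990 | 53.5 | 30.4 | 13.7 | 5.20 |
| 0.5 | 0.797 | 11.2 | 6.55 | 3.20 | 1.57 |
| 2 | 0.153 | 3.37 | 2.21 | 1.40 | 1.07 |
| 3 | 0.052 | 2.55 | 1.78 | 1.24 | 1.04 |

Take $\delta=1/n$. At $\epsilon_0=0.5$, exposing half of all links still permits $\Theta(n/\log n)$ rounds. At $\epsilon_0=3$, exposing one link in a hundred reduces this to order about $n^{0.55}$. These are rates in $n$. We have not optimized the constants, and the table is not a privacy certificate for a particular $n$.

## 5 Proof of Theorem 5 – Reduction to a Product

By symmetry, assume that the datasets differ at client $n$, the *target*, with $d_n=a$ and $d_n'=b$.

### 5.1 Trading Sessions

Each session has an *author*, whose data generates its messages, and a *holder*, who is initially the author. The server's view does not depend on the holders, so we may change them. From now on, a client's cuts are the ends of the sessions it currently holds.

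Call a client $i<n$ *eligible* for an interval $I$ if it has cuts at both ends of $I$ and at least one cut strictly inside. List the intervals of length between $2$ and $K$ as $I_1,I_2,\dots$, in order of non-increasing length.

> **Step $j$.** If the target holds a session with interval $I_j$, and at least $N$ clients are eligible for $I_j$, choose one of them uniformly. That client and the target trade everything they hold inside $I_j$. Otherwise do nothing.

The procedure looks at neither data nor messages. It has two immediate properties.

- **(P1)** The sessions held by each client always partition $[T]$, and the target's partition only becomes finer.
- **(P2)** A session received by a client $i<n$ never moves again, because later steps take only strictly shorter sessions from such clients. Hence $i$ gives away only sessions that it wrote. It never gets one back, since it keeps the longer session covering it.

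Let $\Sigma$ record the final partition of each client. A *slot* is a pair $(i,I)$ with $I$ in the final partition of $i$. A slot with $i<n$ is *foreign* if its author is not $i$. By (P2), this means that its session was received in a trade. Only slots of the form $(i,I_j)$ with $i<n$ can be foreign. Order these by $j$, and then by $i$.

**Lemma 1 (Posterior Bound).** Given $\Sigma$ and the authors of all earlier slots, a slot $(i,I_j)$ is foreign with probability at most $1/N$.

*Proof.* A *run* consists of the initial partitions and the choices made by the procedure. Write $I=I_j$, and let $\mathcal E$ be the conditioning event. Take a run $\pi\in\mathcal E$ in which $(i,I)$ is foreign.

At step $j$ of $\pi$, the target gives $i$ a session $\omega$ with interval $I$ and some author $i'\ne i$. It receives shorter sessions $\omega_1,\dots,\omega_h$ written by $i$.

Define a run $\pi'$ as follows. In the initial partitions, interchange the link patterns of $i$ and $i'$ strictly inside $I$. Thus $i$ now writes $\omega$, and $i'$ writes $\omega_1,\dots,\omega_h$. Make the same choices as $\pi$ at all steps other than $j$. The two initial configurations have the same probability.

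We claim that, up to the start of step $j$, the two runs differ only by this interchange of $\omega$ with $\omega_1,\dots,\omega_h$. Suppose this holds before an earlier step, with interval $J$.

Since $J\ne I$ and $|J|\ge|I|$, the target holds a session with interval $J$ in one run exactly when it does in the other. If it does, then by (P1) either $J\cap I=\emptyset$ or $J\supsetneq I$.

The interchange alters only cuts strictly inside $I$, and only for clients that have cuts at both ends of $I$. If $J$ is disjoint from $I$, this does not affect eligibility for $J$. If $J\supsetneq I$, those clients have a cut strictly inside $J$ in both runs, namely an end of $I$, so eligibility is again unaffected. The step therefore has the same options and probabilities in both runs. It moves whatever a client holds in $I$ as a unit, which proves the claim.

At step $j$ of $\pi'$, the target holds $\omega_1,\dots,\omega_h$, so no trade occurs. After this step the two runs have identical partitions, and all later steps agree. Every earlier slot contains a session other than $\omega,\omega_1,\dots,\omega_h$, so it has the same author in both runs. Hence $\pi'\in\mathcal E$.

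The probabilities of the two runs differ only in the uniform choice made by $\pi$ at step $j$, so $\Pr[\pi]\le\Pr[\pi']/N$. Finally, $\pi\mapsto\pi'$ is injective. Indeed, $i'$ is the author of what the target holds in $I$ at step $j$ of $\pi'$, so the interchange can be undone. Summing over $\pi$ proves the lemma. ∎

### 5.2 The Enlarged View

For $i<n$ and $t\in[T]$, draw independent coins $\xi_{it}$ of bias $e^{-\epsilon_0}$. By LDP, there are distributions $\widetilde{\mathcal R}_t(d_i)$ such that

$$\mathcal R_t(d_i)=e^{-\epsilon_0}\mathcal R_t(b)+(1-e^{-\epsilon_0})\widetilde{\mathcal R}_t(d_i).$$

A slot $(i,\{t\})$ with $i<n$ has author $i$. If $\xi_{it}=1$, call it a *clone* and generate its message from $\mathcal R_t(b)$. Otherwise generate its message from $\widetilde{\mathcal R}_t(d_i)$. Messages in all other slots ignore the coins.

Whenever $(n,\{t\})$ is a slot, let $G_t$ consist of that slot and the clones of round $t$. Interchange the content of $(n,\{t\})$ with that of a uniformly chosen member of $G_t$. None of these operations changes the law of the server's view.

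The *enlarged view* consists of $\mathsf S=(\Sigma,\xi)$ and the message $y_e$ in every *cell* $e=(i,t)$, indexed by final holder and round. The law of $\mathsf S$ does not depend on the data. The enlarged view determines the server's view. Moreover, $\mathsf S$ and the messages before round $t$ determine $\mathcal R_t$.

Define $Q$ by drawing $\mathsf S$ from its true law and then generating the rounds in order. Within round $t$, the cells are conditionally independent with the following *nominal* laws:

- $\mathcal R_t(b)$ for the target's cell and for clones;
- $\widetilde{\mathcal R}_t(d_i)$ for the other singleton slots;
- $\mathcal R_t(d_i)$ for the remaining cells.

Let $H$ denote the hidden authors and the chosen members of the groups $G_t$. Given $(\mathsf S,H)$, the true law of a cell can differ from its nominal law only if the cell lies in a foreign slot, lies in a target slot of length at least two, or is the chosen member of some $G_t$. Call these cells *marked*.

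A marked cell $e$ of round $t$ has nominal law $\mathcal R_t(c_e)$ for an input $c_e$ determined by $\mathsf S$. Its true law is $\mathcal R_t(d(e))$, where $d(e)$ is the data of its author. The density of the enlarged view under $\mathcal D$ is therefore

$$W=\sum_H\Pr[H\mid\mathsf S]\prod_{e\text{ marked}}r_e^{d(e)},\qquad r_e^d=\frac{\mathcal R_t(d)(y_e)}{\mathcal R_t(c_e)(y_e)}.\tag{2}$$

The density $W'$ under $\mathcal D'$ has the same form. Target slots of length greater than $K$ were written by the target. Under $\mathcal D'$ their ratios equal one, so for $W'$ we regard their cells as unmarked.

### 5.3 Comparison with Independent Factors

Condition on $\mathsf S$.

**Removing adaptivity.** In the adaptive setting, go through the cells from the last round to the first. At cell $e$, replace all the ratios $r_e^d$ in (2) by one fresh copy of $r^*$.

To see the effect of one replacement, condition on the copies already introduced and on the messages in the other cells not yet replaced. These determine $\mathcal R_t$, and $y_e$ still has its nominal law. The sum has the form $A_0+A_1\tilde r$, where $A_0,A_1\ge0$ and $\tilde r$ is a convex combination of the $r_e^d$. By (C3), replacing $\tilde r$ with $r^*$ increases the sum in $\preceq$.

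So in both settings we may assume that the vectors $(r_e^d)_d$ are independent across cells. For a slot $\sigma$ of length $k$, the product $\Pi_\sigma^d=\prod_{e\in\sigma}r_e^d$ then satisfies $\Pi_\sigma^d\preceq R_k$.

**Exposing one block at a time.** Take as blocks the slots of Lemma 1 in their order, then the target slots of length at least two, and then the groups $G_t$. Let $W_h$ be (2) with the product restricted to the first $h$ blocks.

The ratio $W_h/W_{h-1}$ is the average of the $h$th block's factor under $\Pr[H\mid\mathsf S]$ reweighted by the earlier blocks' factors. Conditionally on the earlier blocks, there are three cases.

1. *A slot $\sigma$ of length $k$ held by $i<n$.* The reweighting depends on $H$ only through the authors of earlier slots. By Lemma 1, the ratio is $1+\sum_du_d(\Pi^d_\sigma-1)$ with $u_d\ge0$ and $\sum_du_d\le1/N$. By (C1), it is $\preceq1+(R_k-1)/N$.
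2. *A target slot $\sigma$ of length $k$.* The ratio is a convex combination of the $\Pi_\sigma^d$, so it is $\preceq R_k$. For $W'$ and $k>K$, it equals one.
3. *A group $G_t$.* The chosen member is still uniform and independent of the authors. The ratio is a convex combination over $d$ of $|G_t|^{-1}\sum_{e\in G_t}r_e^d$. By (C1) and (C4), it is dominated by an average of $|G_t|$ independent copies of $R_1$.

By (C2), $W$ and $W'$ are dominated by the products of these bounds, drawn independently given $\mathsf S$.

### 5.4 Completing the Reduction

Call an initial session $J$ of the target with $|J|\le K$ *covered* if both of the following hold initially:

- every interval $I\subseteq J$ with $|I|\geq2$ has at least $2N$ eligible clients;
- for every $t\in J$, at least $2N$ clients $i<n$ have the session $\{t\}$ and $\xi_{it}=1$.

Trades outside $J$ alter no cut in $J$ or at its ends. Each trade inside $J$ adds a cut to the target, so there are fewer than $K\le N$ of them. Each involves one other client. Hence a covered session is split completely into singletons, and $|G_t|\ge N$ for every $t\in J$.

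Let $U$ count the target's initial sessions of length at most $K$ that are not covered. Each such session imposes at most $K^2$ conditions. Each condition concerns a binomial count with $n-1$ trials and success probability at least $\kappa$. By the Chernoff bound, given the target's initial partition, each session fails to be covered with probability at most $p$. This gives $\Pr[U>0]\le Tp$.

Under the same conditioning, the odd-numbered sessions depend on disjoint sets of links and coins, and so do the even-numbered ones. Cauchy–Schwarz gives $\mathbb Ew^U\le(1+w^2p)^T$.

Finally, draw the dominating factors of Section 5.3 on the space carrying the run, the coins and the lengths $\ell_{ij}$, and condition on all of these.

- Let $X$ be the product of the factors of types 2 and 3 inside uncovered sessions. Then $|\log X|\le\epsilon_0KU$.
- Each factor of type 3 inside a covered session is $\preceq\bar r_t$, by (C4).
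- The remaining factors of type 2 are the $R_{k_j}$ with $k_j>K$. They occur only for $W$.
- Each factor of type 1 belongs to a distinct initial session $(i,j)$, of length at most $\min(\ell_{ij},K)$. It is therefore $\preceq V_{ij}$.

Inserting the unused mean-one factors only increases the product in $\preceq$. This proves Theorem 5. ∎

## 6 Proof of Theorem 6 – Moments of the Product

**Lemma 2 (Tail of One Session).** Let $\ell$ be independent of $(\Pi_k)$. For every law in $\mathcal L$ and every $x>0$,
$$\Pr\Big[\max_{1\le k\le\ell}\Pi_k\ge x\Big]\le\theta^{-1}x^{-\alpha}.$$
For a law attaining $m(\alpha)$ and every $x\ge1$,
$$\Pr[\Pi_\ell\ge x]\ge\rho\,(e^{\epsilon_0}x)^{-\alpha}.$$

*Proof.* Let $\tau$ be the first $k\geq1$ with $\Pi_k\ge x$. The process $\theta^k\Pi_k^\alpha$ is a nonnegative supermartingale starting at one. Thus $\Pr[\ell\ge\tau]=\mathbb E\theta^{\tau-1}\le\theta^{-1}x^{-\alpha}$.

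For a law attaining $m(\alpha)$, tilt each step by the density $\theta r^\alpha$. The tilted mean of $\log r$ is positive, because the convex function $\beta\mapsto\mathbb Er^\beta$ is larger at $\alpha$ than at $1$. So $\tau$ is almost surely finite under the tilt, and $\Pi_\tau\le e^{\epsilon_0}x$. Hence

$$\Pr[\Pi_\ell\ge x]\ge\Pr[\ell=\tau]=\frac\rho\theta\,\widetilde{\mathbb E}\,\Pi_\tau^{-\alpha}\ge\rho\,(e^{\epsilon_0}x)^{-\alpha}.\qquad∎$$

By the definition of $R_k$ and Lemma 2,

$$\Pr[R_{\min(\ell,K)}>2x]\le\frac1x\sum_{\mathcal L}\mathbb E(\Pi_{\min(\ell,K)}-x)_+\le Cx^{-\alpha}.$$

Put $v=V-1$. Then $\mathbb Ev=0$ and $v\ge-1/N$, where $N\ge\max(2,cn)$ for large $n$. It follows that, for $u>0$,

$$\Pr[v>u]\le C(nu)^{-\alpha},\qquad \mathbb E[v^2;|v|\le1]\le\frac1{N^2}+\frac C{n^\alpha}\int_{1/N}^1u^{1-\alpha}du\le\frac{C\psi(n)}n.\tag{3}$$

The quantity $(1+v)^\beta-1-\beta v$ is at most $Cv^2$ on $[-\frac12,1]$, and at most $Cv^{\max(\beta,1)}$ for $v>1$. Since $\max(\beta,1)<\alpha$ and $n^{-\alpha}\le\psi(n)/n$, (3) gives $\mathbb EV^\beta\le1+C\psi(n)/n$.

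Next, $\log\bar r_t$ changes by at most $e^{2\epsilon_0}/N$ when one of its $N$ arguments changes. Also $|\mathbb E\log\bar r_t|\le C\operatorname{Var}\bar r_t\le C/n$. The bounded-differences inequality gives, uniformly over real $s$,

$$\mathbb E\bar r_t^{\,s}\le\exp\big(C(|s|+s^2)/n\big).\tag{4}$$

Multiplying over the independent factors of $Z$ proves Theorem 6. ∎

## 7 Proofs of Theorems 1 and 3 – Upper Bounds

Fix $1<\lambda<\beta_0<\beta$. Let $K\le\sqrt n$, with $n$ large. By Theorem 5, for each fixed real $s$,

$$\mathbb EX^s\le(1+e^{2|s|\epsilon_0K}p)^T\le e^{T/n}.$$

Put $\mu=(\lambda-1)\beta_0/(\beta_0-\lambda)$. Data processing, Hölder's inequality and Theorem 5 give

$$e^{(\lambda-1)D_\lambda(\mathcal M(\mathcal D)\|\mathcal M(\mathcal D'))}\le\mathbb E_Q\big[W^\lambda (W')^{1-\lambda}\big]\le\big(\mathbb E(XZ^+)^{\beta_0}\big)^{\lambda/\beta_0}\big(\mathbb E(XZ)^{-\mu}\big)^{1-\lambda/\beta_0}.$$

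By Cauchy–Schwarz and Theorem 6, the last factor is at most $e^{CT\psi(n)}$. By Hölder again, and since $\mathbb E(Z^+)^\beta\ge1$, the first factor is at most $e^{CT/n}\,\mathbb E(Z^+)^\beta$.

Choose $1\le z\le m(\beta)$. By (1), a replaced factor of $Z^+$ has conditional $\beta$th moment at most $z^{k_j}|\mathcal L|(m(\beta)/z)^{\ell_{nj}}$. A replacement requires $\ell_{nj}>K$. Using $\sum_jk_j=T$, the independence of the lengths, and $\mathbb EV^\beta\ge1$, we get

$$\mathbb E(Z^+)^\beta\le z^T(1+\zeta)^T\,\mathbb EZ^\beta,\qquad \zeta=|\mathcal L|\sum_{k>K}\theta^{k-1}\Big(\frac{m(\beta)}z\Big)^k .$$

Together with (4), this yields, for every $T$,

$$\frac{\lambda-1}T\,\epsilon_{n,T}(\lambda)\le\log z+\zeta+n\log\mathbb EV^\beta+C\psi(n).\tag{5}$$

**Proof of Theorem 1.** Take $\beta<\alpha$, $z=1$ and $K=\lfloor\sqrt n\rfloor$. Since $\theta m(\beta)<1$, we have $\zeta\le C/n$. Theorem 6 and (5) give the result for large $n$. For the finitely many remaining values of $n$, use $\epsilon_{n,T}(\lambda)\le T\epsilon_0$. ∎

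**Upper bound in Theorem 3.** Take any $\beta>\lambda$, any $z$ with $\max(1,\theta m(\beta))<z<m(\beta)$, and a constant $K$. Then $V-1$ has mean zero and is $O(1/n)$, so $n\log\mathbb EV^\beta\to0$.

In (5), let $n\to\infty$ and then $K\to\infty$, so that $\zeta\to0$. Finally let $z\downarrow\max(1,\theta m(\beta))$ and $\beta\downarrow\lambda$. This gives

$$\limsup_{n\to\infty}\ \sup_T\frac{\epsilon_{n,T}(\lambda)}T\le\frac{(\log(\theta m(\lambda)))_+}{\lambda-1},$$

which is the limit claimed in the theorem. ∎

## 8 Proofs of Theorems 2 and 3 – Lower Bounds

It suffices to treat a fixed randomizer. In the adaptive setting, the server can use binary randomized response in every round, and this has the same function $m$.

For inputs $a,b$, let $P_k$ be the law of the view when $k$ clients hold $a$ and the rest hold $b$. For a session, let $\Pi$ be the product of $\mathcal R(a)(y)/\mathcal R(b)(y)$ over its messages $y$. By the Chernoff bound, for $T\geq 2$ and any one client,

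$$\Pr\big[\text{fewer than }\lceil\rho T/4\rceil\text{ of its sessions end before round }T\big]\le e^{-\rho T/16}.\tag{6}$$

Theorem 2 is the case $k=1$ of the next lemma.

**Lemma 3 (A Truncated Score).** Let $(a,b)$ attain $m(\alpha)$. If $1\le k\le n/2$ and $T\ge C\log n$, then
$$\sum\sqrt{P_0P_k}\le\exp\big(-c\,Tk\,\psi(n/k)\big).$$

*Proof.* Put $M=n/k$ and $s=\rho/(64M)$. Write $\mathbb E_a$ and $\mathbb E_b$ for expectations over the messages of a session of a given length $l$, written with input $a$ or $b$. Give each session that ends before round $T$ the score

$$g=\min(\Pi,M)-\nu_l,\qquad \nu_l=\mathbb E_b\min(\Pi,M)\le1 .$$

Let $F$ be the sum of the scores, which is a function of the view. Put $\sigma_l^2=\mathbb E_bg^2\le M$ and $\sigma^2=\mathbb E\sigma_\ell^2$. By Lemma 2,

$$\sigma^2\ge\int_1^M2(x-1)\Pr[\Pi_\ell\geq x]\,dx\ge cM\psi(M).\tag{7}$$

Using $\Pi=g+\nu_l+(\Pi-M)_+$ and changing measure,

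$$\mathbb E_ag=\sigma_l^2+(M-\nu_l)\,\mathbb E_b(\Pi-M)_+\ge\sigma_l^2,$$
$$\mathbb E_ag^2\le M\sigma_l^2+(M-\nu_l)^2\,\mathbb E_b(\Pi-M)_+\le M\,\mathbb E_ag .$$

Since $|sg|\le1$, the inequality $e^u\le1+u+u^2$ gives

$$\mathbb E_be^{\pm sg}\le1+s^2\sigma_l^2,\qquad \mathbb E_ae^{-sg}\le1-s\sigma_l^2/2.$$

A client holding $b$ therefore contributes a factor of at most $e^{Ts^2\sigma^2}$ to $\mathbb Ee^{\pm sF}$.

Put $u=\rho Ts\sigma^2/16$. By (6), a client holding $a$ contributes a factor of at most $e^{-2u}+e^{-\rho T/16}$ to $\mathbb Ee^{-sF}$. We have $c/n\le u\le\rho T/32$, so $T\ge C\log n$ ensures $e^{-\rho T/32}\le1-e^{-u}$. This factor is then at most $e^{-u}$.

By Cauchy–Schwarz,

$$\sum\sqrt{P_0P_k}\le\big(\mathbb E_{P_0}e^{sF}\ \mathbb E_{P_k}e^{-sF}\big)^{1/2}\le e^{nTs^2\sigma^2-ku/2}=\exp\Big(-\frac{\rho^2k^2T\sigma^2}{4096\,n}\Big).$$

Now apply (7). ∎

**Lower bound in Theorem 3.** Let $(a,b)$ attain $m(\lambda)$. Let $\Lambda_i$ be the likelihood ratio of all $T$ messages of client $i$. Under $P_0$ the clients are exchangeable, so

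$$\frac{P_1}{P_0}=\mathbb E\Big[\frac1n\sum_i\Lambda_i\ \Big|\ \text{view}\Big]\ge\frac1n\sum_{i\text{ fully linked}}\Lambda_i .$$

The inequality holds because the last sum is a function of the view. Hence $\mathbb E_{P_0}(P_1/P_0)^\lambda\ge n^{1-\lambda}\theta^{T-1}m(\lambda)^T$, and

$$\epsilon_{n,T}(\lambda)\ge T\,\frac{\log(\theta m(\lambda))}{\lambda-1}-\log n .$$

Since also $\epsilon_{n,T}(\lambda)\ge0$, this completes the proof of Theorem 3. ∎

## 9 Conclusion

When a random fraction of the links between rounds is exposed, the privacy of repeated shuffling is determined, up to constants, by one number read from the local RDP curve. This number gives the rate of amplification, the orders at which the loss per round vanishes, and the number of rounds available under approximate DP.

Two questions remain open. Our constants deteriorate as $\theta\to1$, and numerical accounting would require sharp ones. We have also assumed that links are exposed independently of the messages. A server that can choose which sessions to keep following is not covered.

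## Appendix A: Proof of Theorem 4

Let $T_0$ be the minimum in the statement. In the stated range, $\log(1/\delta)=O(\log n)$ and $T_0\ge\log n$. The view of fewer rounds is a function of the view of more rounds, so privacy is monotone in $T$.

### A.1 Privacy for $T\le cT_0$

Apply Theorem 5 with $K=\lfloor\sqrt n\rfloor$, and put $x=e^{\epsilon/2}$. For every event $E$,

$$(WQ)(E)\le xQ(E)+\mathbb E(W-x)_+,\qquad Q(E)\le x\,(W'Q)(E)+\mathbb E(1-xW')_+ .$$

So it suffices to show that $\Delta:=\mathbb E(W-x)_++x\,\mathbb E(1-xW')_+$ is at most $\delta$.

Both $XZ^+$ and $XZ$ equal $Z$ except with probability at most $T(p+\theta^K)\le Tn^{1-\alpha}$. A mean-one variable $Y$ satisfies $\mathbb E(Y-x)_+=1-\mathbb E\min(Y,x)$. Theorem 5 therefore gives

$$\Delta\le\mathbb E(Z-x)_++x\Pr[Z<1/x]+2xTn^{1-\alpha}.$$

Set
$$\delta_1=\frac{\delta}{4x},\qquad \eta=\min\Big(\frac12,\frac\epsilon{12}\Big),\qquad \beta=1+\frac4\epsilon\log\frac1{\delta_1}.$$
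For large $n$ we have $\beta\le N$. The constants below do not depend on $\beta$.

Let $\mathcal G$ be the event that $V_{ij}\le1+\eta$ for all $i,j$. By independence and (3), both $\Pr[\mathcal G^c]$ and $\mathbb E[Z;\mathcal G^c]$ are at most $CTn^{1-\alpha}$.

For $|v|\le\frac12$, Taylor's theorem gives $(1+v)^{\pm\beta}\le1\pm\beta v+4\beta^2v^2e^{2\beta|v|}$. Split the expectation at $|v|=1/\beta$, and use $\mathbb Ev=0$ and (3). This gives

$$\mathbb E[V^{\pm\beta};V\le1+\eta]\le1+C\beta^2\frac{\psi(n)}n+C\beta^{2+\alpha}e^{2\beta\eta}n^{-\alpha}.$$

Now $\beta^{2+\alpha}e^{2\beta\eta}\le Ce^{3\beta\eta}\le C/\delta_1$. With (4), we obtain

$$\mathbb E[Z^{\pm\beta};\mathcal G]\le\exp\big(C\beta^2T\psi(n)+CTn^{1-\alpha}/\delta_1\big)\le1/\delta_1,$$

provided that $T\le cT_0$ with $c$ small.

Since $x^{\beta-1}=\delta_1^{-2}$, both $\mathbb E[(Z-x)_+;\mathcal G]$ and $\Pr[Z<1/x,\ \mathcal G]$ are at most $\delta_1$. Hence $\Delta\le2x\delta_1+CTn^{1-\alpha}\le\delta$ when $c$ is small.

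### A.2 The Bound $T^*\le CT_0$

Use the notation of Section 8, with $(a,b)$ attaining $m(\alpha)$.

**One revealing session.** For a constant $B\ge1$, let $E$ be the event that some session has $\Pi\ge Bn$. By Lemma 2 and a union bound,
$$P_0(E)\le \frac{T(Bn)^{1-\alpha}}{\theta B}.$$

By a change of measure and Lemma 2, an untruncated session written with input $a$ has $\Pi\ge Bn$ with probability at least $\rho e^{-\alpha\epsilon_0}(Bn)^{1-\alpha}$. For $2\le T\le n^{\alpha-1}$, (6) then gives

$$P_1(E)\ge c\,T(Bn)^{1-\alpha}-e^{-\rho T/16},$$

with $c$ independent of $B$. Fixing $B$ large, we obtain

$$P_1(E)-e^\epsilon P_0(E)\ge c\,Tn^{1-\alpha}\qquad\text{for } C\log n\le T\le n^{\alpha-1}.$$

Take $T=\lceil C'\delta n^{\alpha-1}\rceil$ with $C'$ large. This lies in the required range if $\delta_0$ is small, and it violates $(\epsilon,\delta)$-DP. Thus $T^*\le C'\delta n^{\alpha-1}$. For $\alpha<2$ this finishes the proof, because then $T_0=\delta n^{\alpha-1}$.

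**Many small losses.** Let $\alpha\ge2$ and $k=\lfloor\log(1/\delta)/(2\epsilon)\rfloor$. For small $\delta_0$ and large $n$, we have $1\le k\le\sqrt n$ and $ke^{k\epsilon}\delta\le\frac14$.

Suppose that $T\ge C\log n$ rounds are $(\epsilon,\delta)$-DP. Applying the definition $k$ times gives $P_k(E)\le e^{k\epsilon}P_0(E)+\frac14$ for every event $E$. Therefore

$$\sum\sqrt{P_0P_k}\ge\min_E\big(P_0(E)+P_k(E^c)\big)\ge\tfrac34e^{-k\epsilon}.$$

Compare this with Lemma 3, using $\psi(n/k)\ge k\psi(n)/2$. We obtain

$$T\le \frac{C}{k\psi(n)}\le\frac{C}{\psi(n)\log(1/\delta)}.$$

For large $n$, every $T<C\log n$ satisfies this bound as well. This completes the proof of Theorem 4. ∎
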